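# CONTINUOUS EXTENSION OF QUASIMONOTONE OPERATORS AND LOCAL UNIFORM ROTUNDITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for variational inequalities are often analyzed for an operator that is quasimonotone on the whole space, although the problem involves only its values on the feasible set $C$. Let $C$ be a proper closed convex subset, with more than one point, of a real reflexive Banach space. We prove that every continuous quasimonotone operator on $C$ has a continuous quasimonotone extension to the whole space if and only if $C$ has nonempty interior and is locally uniformly rotund. Among sets with nonempty interior, the same condition characterizes the extension of continuous pseudomonotone operators. The set may be unbounded, the space may be nonseparable, and the operator may have zeros.

## 1. Introduction

This paper concerns the domain of the operator in a quasimonotone variational inequality. Let $X$ be a real reflexive Banach space, for instance a Hilbert space. Let $C\subset X$ be nonempty, closed and convex, and let $F:C\to X^*$. The variational inequality is the problem

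$$\text{find } x^*\in C \text{ with } \langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C, \tag{1}$$

and its dual is the problem

$$\text{find } x^*\in C \text{ with } \langle Fx,x-x^*\rangle\ge0\quad\forall x\in C. \tag{2}$$

We write $S(C)$ and $S_D(C)$ for their solution sets.

Both problems use $F$ only on $C$, but many algorithms evaluate it elsewhere. Examples in Hilbert space are the subgradient extragradient method [5] and the inertial method for minimum-norm solutions of [1]:

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\tau_nFw_n),\\ x_{n+1}=(1-\lambda)\theta_nx_n+\lambda P_C(w_n-\tau_nFy_n),\end{cases} \tag{3}$$

where $0<\lambda\le\frac12$, $\theta_n\in(0,1)$ and $\theta_n\to1$.

The authors of [1] regard the need for a globally defined operator as an obstacle, and their Condition 3.4 asks for quasimonotonicity only on $C$. Their introduction and the proof of their Lemma 3.2, however, use it on the whole space. The difference matters. Take $C=[-1,1]\times\{1\}$ and $F(s,t)=(\min\{s^2,1\},1)$. This operator is Lipschitz, has no zeros and is quasimonotone on $C$, with $S_D(C)=\{(-1,1)\}$. Yet (3), started at the origin with $\alpha_n=0$, converges to $(0,1)\notin S_D(C)$.

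One may hope to pass from one assumption to the other by redefining $F$ outside $C$. In Hilbert space, the formula $y-P_Cy$ keeps quasimonotonicity but in general loses continuity. The formula $F(P_Cy)$ does the opposite. The classical extension theorems for monotone operators [9] and their constructive versions [4] do not preserve continuity either.

The closest earlier work concerns functions. De Bernardi and Veselý showed that uniformly continuous quasiconvex functions extend, within that class, from uniformly rotund bodies [6]. They also showed that a body in a Banach space that is not locally uniformly rotund carries a Lipschitz quasiconvex function with no continuous quasiconvex extension [7]. They obtained exact characterizations in finite dimensions [8]. These results concern function values, whereas an operator need not have a potential. For gradients of convex functions, see the Whitney theorems of Azagra and Mudarra [3] and the counterexample of Drori [11]. We know of no published answer to the following question.

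**Question.** For which sets $C$ is every continuous quasimonotone operator on $C$ the restriction of a continuous quasimonotone operator on $X$?

We show that, apart from single points and $X$ itself, these sets are exactly the locally uniformly rotund convex bodies. On such bodies, continuous pseudomonotone operators also extend within their class, and continuous monotone operators with bounded range have continuous monotone extensions. We do not claim that Lipschitz or weak continuity is preserved.

The proof couples each exterior point $y$ to a point $x\in C$ through a function $c(x,y)$ that is convex as long as $y$ moves along a segment avoiding $C$. Local convexity around a convex obstacle is familiar from the theory of Bellman functions [13]. Here it lets us prescribe the derivative $(-Fz,Fz)$ of $c$ at every point $(z,z)$ with $z\in\partial C$, for any bounded continuous $F$.

Section 2 collects definitions and known facts. Section 3 gives the construction, the extension theorem and its converse.

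## 2. Preliminaries

Continuity always refers to the norm topologies. We write $B(x,r)$ for the open ball, $\bar B(x,r)$ for the closed ball, and $t^+=\max\{t,0\}$.

**Definition 2.1.** Let $A\subset X$. An operator $F:A\to X^*$ is called

1. *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in A$;
2. *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;
3. *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$.

Thus $F$ is quasimonotone when $\langle Fx,y-x\rangle$ and $\langle Fy,x-y\rangle$ are never both positive. Multiplication by a nonnegative function preserves quasimonotonicity. Multiplication by a positive function preserves pseudomonotonicity.

**Definition 2.2.** A *convex body* is a closed convex set $C\ne X$ with nonempty interior. It is *rotund* if the midpoint of any two distinct points of $C$ is interior. It is *locally uniformly rotund* (LUR) if, for $a\in\partial C$ and $z_k\in C$,

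$$\operatorname{dist}\Big(\frac{a+z_k}2,\,X\setminus C\Big)\to0\quad\Longrightarrow\quad z_k\to a .$$

Every LUR body is rotund, and the converse holds in finite dimensions.

A *support pair* $(\zeta,\nu)$ consists of $\zeta\in\partial C$ and a unit functional $\nu$ with $\langle\nu,x-\zeta\rangle\le0$ on $C$. For such a pair and $a\in C$, the distance from $(a+\zeta)/2$ to $X\setminus C$ is at most $\frac12\langle\nu,\zeta-a\rangle$. Hence, if $C$ is LUR, then for every $a\in\partial C$ and $r>0$ there is $\delta\in(0,1)$ such that

$$\langle\nu,a-\zeta\rangle\le-2\delta\quad\text{for every support pair with }\|\zeta-a\|\ge r. \tag{4}$$

Put

$$\Delta(x,x')=\|x\|^2+\|x'\|^2-2\Big\|\frac{x+x'}2\Big\|^2 .$$

Then $\Delta(x,x')\ge\frac12(\|x\|-\|x'\|)^2$ and $\Delta(x,0)=\frac12\|x\|^2$.

**Lemma 2.1** ([14]; see also [10]). *The space $X$ has an equivalent norm whose square is Fréchet differentiable and for which $\Delta(x,x_k)\to0$ implies $x_k\to x$.*

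Our theorems do not depend on the choice of an equivalent norm, so we fix such a norm. A Hilbert norm already has these properties. The norm is strictly convex, and the metric projection $P$ onto $C$ is single-valued and continuous. Put $d(y)=\|y-Py\|$. By separation, each $y\notin C$ has a support pair $(Py,\nu)$ with $\langle\nu,y-Py\rangle=d(y)$.

For $N=\|\cdot\|^2$, the gradient inequality between $x$ and $(x+x')/2$ gives

$$N(x')-N(x)\ge\langle N'(x),x'-x\rangle+\Delta(x,x'). \tag{5}$$

**Lemma 2.2** (see [12]). *Let $f$ be a continuous convex function on an open convex subset of a Banach space.*

1. *If $f\le g$ near $w$, $f(w)=g(w)$, and $g$ is Fréchet differentiable at $w$, then so is $f$.*
2. *If $f$ is Fréchet differentiable everywhere, then $f$ is of class $C^1$.*

The first assertion follows from $f(w)-f(w-h)\le f(w+h)-f(w)$.

**Lemma 2.3** ([2]). *If $Q\subset X$ is nonempty, bounded, closed and convex, and $F$ is continuous and quasimonotone on $Q$, then $S(Q)\ne\emptyset$.*

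**Lemma 2.4** (cf. [15]). *Let $F$ be continuous and quasimonotone on a convex body $K$. Then $S_D(K)$ is a closed convex subset of $S(K)$, and it contains every $x\in S(K)$ with $Fx\ne0$. If $F$ is pseudomonotone, then $S(K)=S_D(K)$.*

For the assertion about $Fx\ne0$, note that $\langle Fx,x'-x\rangle>0$ for interior points $x'$. So $\langle Fx',x'-x\rangle\ge0$ in the interior, and by continuity on all of $K$.

## 3. The Main Results

We first describe the extension. The lemmas below show that it is well defined.

**Construction 3.1.**

**Initialization.** Let $C$ be a convex body and suppose $\|Fx\|\le1$ on $C$. Put $E=X\setminus C$, give $X\times X$ the norm $|(x,y)|=(\|x\|^2+\|y\|^2)^{1/2}$, and set

$$\psi(y)=\tfrac18\Big(\sqrt{1+d(y)^2}-1\Big).$$

**Step 1.** For $z\in\partial C$, $\rho>0$ and $y\in E$, define

$$h_{z,\rho}(y)=\sup\Big(\{-1\}\cup\{\langle\nu,y-\zeta\rangle:\ (\zeta,\nu)\text{ a support pair},\ \|\zeta-z\|=\rho\}\Big),$$

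$$b_{z,\rho}(y)=\begin{cases}h_{z,\rho}(y)^+&\text{if }\|Py-z\|<\rho,\\ h_{z,\rho}(y)&\text{otherwise,}\end{cases}\qquad \beta_z(y)=\sum_{k\ge1}2^{-k}\,b_{z,2^{-k}}(y).$$

**Step 2.** For $w=(x,y)\in X\times E$, define

$$c_0(w)=\sup_{z\in\partial C}\big[\langle Fz,y-x\rangle+\beta_z(y)\big], \tag{6}$$

$$c_1(w)=\min_{\xi\in X\times X,\ |\xi|\le d(y)/2}\Phi(w,\xi),\qquad \Phi(w,\xi)=c_0(w+\xi)+5\sqrt{|\xi|^2+\psi(y)^2},$$

$$c(w)=c_1(w)+\psi(y)+\|x-y\|^2 .$$

Let $p(w)$ and $v(w)$ be the partial derivatives of $c$ in $x$ and in $y$. For $z\in\partial C$ put

$$c(z,z)=0,\qquad p(z,z)=-Fz,\qquad v(z,z)=Fz .$$

By a *pair* we mean either an element of $X\times E$ or one of these *boundary pairs* $(z,z)$.

**Step 3.** Let $K\subset C$ be a convex body. A pair $w=(x,y)$ with $x\in K$ is *$K$-admissible* if one of the following holds:

- **(A+)** $c(w)\ge0$, and $\langle p(w),x'-x\rangle\ge0$ for all $x'\in K$.
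- **(A0)** $c(w)=0$, and for some $\alpha\ge0$ we have $\langle p(w)+\alpha Fx,x'-x\rangle\ge0$ for all $x'\in K$.
- **(A−)** $c(w)\le0$, $x\in S_D(K)$, and $\langle p(w),x'-x\rangle\ge0$ for all $x'\in S_D(K)$.

Every boundary pair $(z,z)$ with $z\in K$ satisfies (A0) with $\alpha=1$.

**Step 4.** Let $\Omega$ be the set of $y\in E$ for which a $C$-admissible pair $(x(y),y)$ exists. Put

$$Gy=Fy\quad(y\in C),\qquad Gy=v(x(y),y)\quad(y\in\Omega).$$

### 3.1. Existence of extensions

We work under two conditions.

**Condition 3.1.** $C$ is an LUR convex body.

**Condition 3.2.** $F:C\to X^*$ is continuous and quasimonotone.

Lemmas 3.1–3.4 assume these conditions and the normalization $\|Fx\|\le1$.

**Lemma 3.1.** *The function $c_0$ has the following properties.*

(a) *For every convex $V\subset E$, it is convex on $X\times V$, and there*
$$|c_0(w)-c_0(w')|\le\|x-x'\|+2\|y-y'\|\le3|w-w'|.$$

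(b) $-\|x-y\|\le c_0(x,y)\le\|x-y\|+d(y)$.

(c) *For $a\in\partial C$ and $\varepsilon>0$, there is an open ball $B$ centered at $a$ such that $c_0(x,y)-\langle Fa,y-x\rangle$ is $3\varepsilon$-Lipschitz on $B\times V$ for every convex $V\subset B\cap E$.*

*Proof.* The formula for $h_{z,\rho}$ defines a convex 1-Lipschitz function on $X$ with $-1\le h_{z,\rho}\le d$.

Let $y\in E$. If $\|Py-z\|\ne\rho$, then by continuity of $P$ the function $b_{z,\rho}$ agrees near $y$ with $h_{z,\rho}$ or with $h_{z,\rho}^+$. If $\|Py-z\|=\rho$, the support pair at $Py$ gives $h_{z,\rho}(y)=d(y)>0$, so the two formulas agree near $y$. Thus $b_{z,\rho}$ is locally convex and locally 1-Lipschitz on $E$. It is therefore convex and 1-Lipschitz on every convex subset of $E$, and so is $\beta_z$. Moreover, $\beta_z\le d$ and $\beta_{Py}(y)\ge0$. This proves (a) and (b).

For (c), choose $r=2^{-m}$ with $m\ge1$ such that $4r\le\varepsilon$ and $\|Fz-Fa\|\le\varepsilon$ on $C\cap B(a,2r)$. Take $\delta$ from (4). Choose $B$ so small that, for $x,y\in B$,

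$$\|y-a\|<\delta,\qquad\|Py-a\|<r,\qquad 2\|x-y\|+d(y)<r\delta .$$

Let $x\in B$ and $y\in B\cap E$. By (4),

$$h_{z,\rho}(y)\le-\delta\quad\text{whenever}\quad\big|\,\|z-a\|-\rho\,\big|\ge r. \tag{7}$$

**Case 1:** $\|z-a\|\ge2r$. Then $\|Py-z\|>r$, and (7) gives $b_{z,r}(y)\le-\delta$. The term of (6) indexed by $z$ is thus at most

$$\|x-y\|+d(y)-r\delta<-\|x-y\|.$$

This is less than the term indexed by $Py$, so these $z$ can be omitted from (6).

**Case 2:** $\|z-a\|<2r$. For $\rho\ge4r$ we have $\|Py-z\|<\rho$, and (7) gives $b_{z,\rho}(y)=0$. The remaining weights in $\beta_z$ sum to at most $4r$. Hence $\beta_z$ is $\varepsilon$-Lipschitz on $V$, and

$$\langle Fz-Fa,y-x\rangle+\beta_z(y)$$

is $3\varepsilon$-Lipschitz on $B\times V$. Taking the supremum over these $z$ proves (c). ∎

We call two pairs $(x,y)$ and $(x',y')$ *mutually visible* if $[y,y']\subset E$, or if $y\ne y'$ and $[y,y']$ meets $C$ in one endpoint only.

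**Lemma 3.2.** *The function $c$ is of class $C^1$ on $X\times E$ and has the following properties.*

(a) $c(x,y)\ge\|x-y\|^2-\|x-y\|$ *and* $\|v(x,y)\|\le3+2\|x-y\|$.

(b) *If $w\in X\times E$ tends to $(a,a)$ with $a\in\partial C$, then $c(w)\to0$, $p(w)\to-Fa$ and $v(w)\to Fa$.*

(c) *For mutually visible pairs $w=(x,y)$ and $w'=(x',y')$,*

$$c(w')-c(w)\ge\langle p(w),x'-x\rangle+\langle v(w),y'-y\rangle+\Delta(x-y,x'-y'). \tag{8}$$

*The inequality is strict if $y$ and $y'$ are distinct points of $E$.*

*Proof.* The convex function $d^2$ is touched from above at $y$ by $\|\cdot-Py\|^2$, so it is $C^1$ by Lemma 2.2. Hence the convex function $\psi$ is $C^1$, and on $E$

$$0<\psi\le d/8,\qquad\|\psi'\|\le\tfrac18\min\{1,d\}.$$

Moreover, $\psi$ is strictly convex on segments in $E$. Indeed, suppose that $y\ne y'$, that their midpoint $m$ lies in $E$, and that $2\psi(m)=\psi(y)+\psi(y')$. Since $\psi$ is a strictly increasing, strictly convex function of $d$, we get $d(y)=d(y')=d(m)$. Therefore $Pm=(Py+Py')/2$, and strict convexity of the norm gives $y-Py=y'-Py'$. Then $Py\ne Py'$, so $Pm$ is interior by rotundity. This is impossible for $m\notin C$.

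Next we study $c_1$. If $2\psi(y)<|\xi|<d(y)$, Lemma 3.1(a) gives

$$\Phi(w,\xi)\ge c_0(w)-3|\xi|+5\sqrt{|\xi|^2+\psi(y)^2}>c_0(w)+5\psi(y)=\Phi(w,0).$$

So the radius $d(y)/2$ in the definition of $c_1$ may be replaced by any number in $[d(y)/4,d(y))$. Fix $y_0\in E$ and put $d_0=d(y_0)$. Then

$$c_1(w)=\min_{|\xi|\le d_0/2}\Phi(w,\xi)\qquad\text{for } w\in X\times B(y_0,d_0/4). \tag{9}$$

In (9), the point $w+\xi$ stays in the convex set $X\times B(y_0,d_0)\subset X\times E$. Thus $\Phi$ is jointly convex and Lipschitz there. It follows that $c_1$ is convex and Lipschitz on $X\times B(y_0,d_0/4)$, with Lipschitz constant at most $2+\frac58$ in $y$.

By reflexivity, the minimum in (9) is attained at some $\xi$, and $|\xi|\le2\psi(y)<d_0/2$. The function

$$w'\mapsto c_0(w+\xi)+5\sqrt{|w+\xi-w'|^2+\psi(y')^2}$$

therefore touches $c_1$ from above at $w$. It is Fréchet differentiable because $\psi>0$. By Lemma 2.2, $c_1$ is $C^1$, and so is $c$.

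We also have $c_0\le c_1\le c_0+5\psi$. Together with Lemma 3.1(b) and the Lipschitz bound in $y$, this proves (a) and the first limit in (b).

Now let $a$, $\varepsilon$ and $B$ be as in Lemma 3.1(c). If $w_0=(x_0,y_0)\in X\times E$ is close enough to $(a,a)$, then $B(x_0,d_0)$ and $B(y_0,d_0)$ lie in $B$. By (9), the function $c_1(x,y)-\langle Fa,y-x\rangle$ is then $(3\varepsilon+d_0)$-Lipschitz near $w_0$. Hence $c_1'(w_0)\to(-Fa,Fa)$ as $w_0\to(a,a)$. The derivatives of $\psi(y)$ and $\|x-y\|^2$ tend to zero, which proves (b).

If $[y,y']\subset E$, then (c) follows from (5), the convexity of $c_1$ on $[w,w']$, and the strict convexity of $\psi$. If one of the pairs is a boundary pair, we approach it along $[w,w']$ and use (b). ∎

**Lemma 3.3.** *Let $w=(x,y)$ and $w'=(x',y')$ be mutually visible $K$-admissible pairs. Then*

$$\min\{\langle v(w),y'-y\rangle,\ \langle v(w'),y-y'\rangle\}\le-\Delta(x-y,x'-y'), \tag{10}$$

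*and the minimum is negative if $y\ne y'$. Moreover, every $K$-admissible pair with $y\in E$ and $Py\in K$ satisfies*

$$\|x-y\|\le4d(y)+\sqrt{6d(y)}. \tag{11}$$

*Proof.* By (8), it is enough for (10) to label the pairs so that

$$c(w')\le c(w)\qquad\text{and}\qquad\langle p(w),x'-x\rangle\ge0 .$$

**Case 1:** at least one pair satisfies (A+). Let $w$ be such a pair. If both are, take the one with the larger value of $c$.

**Case 2:** both satisfy (A0). By quasimonotonicity, we can label them so that $\langle Fx,x'-x\rangle\le0$.

**Case 3:** $w$ satisfies (A0) and $w'$ satisfies (A−). Then $x'\in S_D(K)$, so again $\langle Fx,x'-x\rangle\le0$.

**Case 4:** both satisfy (A−). Let $w$ be the one with the larger value of $c$.

In each case, Step 3 gives the two required inequalities, and (10) follows.

If $y\ne y'$ both lie in $E$, then (8) is strict, so the minimum is negative. If $w'$ is a boundary pair, the right side of (10) equals $-\frac12\|x-y\|^2$. This is negative because $x\in C$ and $y\notin C$.

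Finally, take $w'=(Py,Py)$. By (10) and Lemma 3.2(a),

$$\tfrac12\|x-y\|^2\le(3+2\|x-y\|)\,d(y),$$

which implies (11). ∎

**Lemma 3.4.** *Let $K\subset C$ be a convex body with $S(K)=S_D(K)$. Then for every $y\in E$ there is a $K$-admissible pair $(x,y)$.*

*Proof.* By Lemma 3.2, the function $c(\cdot,y)$ is convex, continuous and coercive. It therefore attains its minimum on every nonempty closed convex set, and

$$Q=\{x\in K:c(x,y)\le0\}$$

is bounded, closed and convex.

If $\min_Kc(\cdot,y)\ge0$, the minimizer satisfies (A+). If $Q$ meets $S_D(K)$, the minimizer over $S_D(K)$ satisfies (A−).

In the remaining case, $c(\cdot,y)$ is negative somewhere on $K$, and $Q\cap S(K)=\emptyset$. Lemma 2.3 provides $x\in S(Q)$. This point minimizes the linear function $\langle Fx,\cdot\rangle$ over $Q$, and Slater's condition holds. Hence there is $\mu\ge0$ with $\mu c(x,y)=0$ and

$$\langle Fx+\mu p(x,y),x'-x\rangle\ge0\qquad\forall x'\in K.$$

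Since $x\notin S(K)$, we have $\mu>0$. Thus (A0) holds with $\alpha=1/\mu$. ∎

**Theorem 3.1.** *Under Conditions 3.1 and 3.2, the following hold.*

1. *$F$ has a continuous quasimonotone extension to $X$.*
2. *If $F$ is pseudomonotone, it has a continuous pseudomonotone extension to $X$ with at most one zero outside $C$.*
3. *If $F$ is monotone and has bounded range, it has a continuous monotone extension to $X$.*

*Proof.* We may assume $\|Fx\|\le1$. For parts 1 and 2, extend $F/(1+\|F\|)$ and multiply the result by $1+\|F(Py)\|$. For part 3, divide by a constant. Let $G$ and $\Omega$ be as in Step 4.

**Claim 1.** *The operator $G$ is well defined and continuous on $C\cup\Omega$, and it is bounded on bounded sets.*

Taking $y=y'$ in (10) shows that $x(y)$ is unique. Boundedness follows from (11) and Lemma 3.2(a).

Let $y_n\to y$ in $\Omega$. For large $n$ we have $[y,y_n]\subset E$, so (10) gives

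$$\Delta\big(x(y)-y,\ x(y_n)-y_n\big)\le\max\{\|Gy\|,\|Gy_n\|\}\,\|y-y_n\|\to0 .$$

By Lemma 2.1, $x(y_n)\to x(y)$, and hence $Gy_n\to Gy$.

If instead $y_n\in\Omega$ tends to $a\in\partial C$, then $x(y_n)\to a$ by (11). So $Gy_n\to Fa$ by Lemma 3.2(b).

**Claim 2.** *Every $a\in C$ with $Fa\ne0$ is an interior point of $C\cup\Omega$.*

We may assume $a\in\partial C$. Choose $r>0$ so that $F$ has no zeros on the convex body $K=C\cap\bar B(a,r)$. By Lemmas 2.4 and 3.4, each $y\in E$ has a $K$-admissible pair $(x,y)$. If $y$ is close enough to $a$, then $Py\in K$, and (11) gives $\|x-a\|<r$.

We show that this pair is $C$-admissible. In (A+) and (A0), the inequality holds for all $x'\in C$ near $x$, and so for all $x'\in C$ by convexity. In (A−), the same reasoning turns $x\in S(K)$ into $x\in S(C)$. Since $Fx\ne0$, Lemma 2.4 gives $x\in S_D(C)$. Also $S_D(C)\cap K\subset S_D(K)$. Hence the inequality in (A−) holds for $x'\in S_D(C)$ near $x$, and by convexity on all of $S_D(C)$.

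**Claim 3.** *The operator $G$ is quasimonotone on $C\cup\Omega$.*

Let $y\ne y'$ in $C\cup\Omega$ satisfy

$$\langle Gy,y'-y\rangle\ge0,\qquad\langle Gy',y-y'\rangle\ge0. \tag{12}$$

By Lemma 3.3, the segment $[y,y']$ must meet $C$. Write the intersection as $[z,z']$, where $z$ is the end nearer to $y$.

If $y\in C$, then $z=y$. If $y\notin C$, the pairs $(x(y),y)$ and $(z,z)$ are mutually visible. Since $\langle Gy,z-y\rangle\ge0$, Lemma 3.3 forces $\langle Fz,y-z\rangle<0$. The same applies at the other end. Therefore

$$\langle Fz,y'-y\rangle\ \ge\ 0\ \ge\ \langle Fz',y'-y\rangle. \tag{13}$$

The first inequality in (13) is strict if $y\notin C$ or if the first inequality in (12) is strict. The analogous statement holds for the second.

If both inequalities in (12) were strict, both in (13) would be strict. Then $z\ne z'$, and $z'-z$ would be a positive multiple of $y'-y$. This contradicts the quasimonotonicity of $F$.

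**Claim 4.** *Part 1 holds.*

Let $U$ be the interior of $C\cup\Omega$, and put $A=X\setminus U$. If $A$ is empty, $G$ is the required extension. Otherwise define

$$\widetilde Fy=\frac{\operatorname{dist}(y,A)}{\operatorname{dist}(y,A)+d(y)}\,Gy\quad(y\in U),\qquad\widetilde Fy=0\quad(y\in A).$$

By Claim 2, $F$ vanishes on $A\cap C$, so $\widetilde F$ extends $F$. It is quasimonotone by Claim 3 and continuous on $U$ by Claim 1.

Let $y_n\in U$ tend to $a\in A$. If $a\in C$, then $Gy_n\to Fa=0$. If $a\notin C$, the scalar factor tends to zero while $Gy_n$ stays bounded. In both cases $\widetilde Fy_n\to0$.

**Claim 5.** *Part 2 holds.*

Now $S(C)=S_D(C)$, so $\Omega=E$ by Lemma 3.4, and $G$ is continuous on $X$. Suppose (12) holds for distinct points with $y\notin C$. The first inequality in (13) is then strict. Hence $z\ne z'$ and

$$\langle Fz',z-z'\rangle\ge0>\langle Fz,z-z'\rangle,$$

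which contradicts pseudomonotonicity. So (12) can hold for distinct points only if both lie in $C$. It follows that $G$ is pseudomonotone and has at most one zero outside $C$.

**Claim 6.** *Part 3 holds.*

Replace Step 3 by the single requirement

$$x\in C,\qquad\langle Fx+p(x,y),x'-x\rangle\ge0\quad\forall x'\in C. \tag{14}$$

Boundary pairs satisfy (14). For $y\in E$, apply Lemma 2.3 to the monotone operator $F+p(\cdot,y)$ on $C\cap\bar B(y,R)$, where $R>d(y)$. A solution $x$ satisfies

$$c(x,y)-c(Py,y)\le\langle p(x,y),x-Py\rangle\le\|x-Py\|.$$

By Lemma 3.2(a), this bounds $\|x-y\|$ independently of $R$. For large $R$, the point $x$ therefore solves (14).

If $w$ and $w'$ satisfy (14), monotonicity of $F$ gives $\langle p(w)-p(w'),x-x'\rangle\le0$. If they are also mutually visible, adding (8) in both orders gives

$$\langle v(w)-v(w'),y-y'\rangle\ge2\Delta(x-y,x'-y').$$

This implies (10) and (11). As in Claim 1, Step 4 now yields a continuous extension $G$ to $X$. It is monotone on $C$ and on every segment in $E$. Along any line, the continuous function $t\mapsto\langle G(y+tu),u\rangle$ is thus nondecreasing on each of the at most three intervals into which $C$ divides the line. Hence $G$ is monotone. ∎

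**Remark 3.1.** 1. Part 2 covers quasimonotone operators without zeros, as considered in [1], because on a rotund body they are pseudomonotone. Indeed, let $x\ne x'$ and $\langle Fx,x'-x\rangle\ge0$. Each $m$ strictly between $x$ and $x'$ is interior, so it is a limit of points $m'\in C$ with $\langle Fx,m'-x\rangle>0$. Thus $\langle Fm,m-x\rangle\ge0$, and we let $m\to x'$.

2. Boundedness cannot be dropped from part 3. On the unit ball of $\ell_2$, with orthonormal basis $e_0,e_1,\dots$, put
$$z_k=\frac{e_0+e_k}{\sqrt2},\qquad Fx=\sum_{k\ge1}k\big(\langle z_k,x\rangle-0.9\big)^+z_k .$$
The sum is locally finite, so $F$ is continuous and monotone. But $\langle Fz_k,2e_0-z_k\rangle\to+\infty$, so no monotone extension can be defined at $2e_0$.

### 3.2. Necessity of local uniform rotundity

We call $F:C\to X^*$ *nonextendable* if it has no continuous quasimonotone extension to any open set containing $C$.

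As in the counterexamples for functions in [7, 8], the obstruction comes from hyperplanes that almost support $C$ along a segment. Suppose $a,z_k\in C$ and the distance from $(a+z_k)/2$ to $X\setminus C$ is less than $\varepsilon_k/2$. Separating a nearby exterior point from $C$ gives a unit functional $\nu_k$ with

$$\langle\nu_k,x-z\rangle\le\varepsilon_k\qquad\forall x\in C,\ \forall z\in[a,z_k]. \tag{15}$$

**Lemma 3.5.** *On every convex body $C$ that is not LUR, there is a nonextendable, locally Lipschitz, monotone operator.*

*Proof.* **Case 1:** $C$ is not rotund. Then there are $a\in\partial C$ and $u\ne0$ with $a\pm u\in C$. Take a support pair $(a,\nu)$, so that $\langle\nu,u\rangle=0$. Choose $g\in X^*$ and $e\in X$ with $\langle g,u\rangle=\langle\nu,e\rangle=1$. Write $s=\langle g,x-a\rangle$ and $t=\langle\nu,x-a\rangle$, and define

$$Fx=-2st\,g+\big(s^2-\tfrac12\big)\nu .$$

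Since $t\le0$ on $C$,

$$\langle Fx-Fx',x-x'\rangle=-(s-s')^2(t+t')\ge0 .$$

Suppose $G$ is a continuous quasimonotone extension, and let $y=a+\tau e$ with $\tau>0$ small. Then $\langle F(a\pm u),y-(a\pm u)\rangle=\tau/2>0$, so $\langle Gy,\tau e\mp u\rangle\ge0$. Adding the two inequalities gives $\langle Gy,e\rangle\ge0$. Letting $\tau\to0$ contradicts $\langle Fa,e\rangle=-\frac12$.

**Case 2:** $C$ is rotund. Since $C$ is not LUR, there are $a\in\partial C$, $r>0$, $z_k\in C$ and positive $\varepsilon_k\to0$ satisfying (15), with $\|z_k-a\|\ge r$. After shortening the segments and passing to a subsequence, we may assume that $\|z_k-a\|=r$ and that $z_k$ converges weakly to some $z$.

Choose unit functionals $g_k$ with $\langle g_k,z_k-a\rangle=r$, and put

$$f_k=\nu_k+\frac{4\varepsilon_k}{r}g_k,\qquad\ell_k(x)=\langle f_k,x-a\rangle-2\varepsilon_k,\qquad T_k=\{x\in C:\ell_k(x)>0\}.$$

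By (15), we have $z_k\in T_k$, and $\|x-a\|>r/4$ on $T_k$. Also by (15),

$$\limsup_k\,\langle\nu_k,m-a\rangle<0\qquad\text{for every } m\in\operatorname{int}C. \tag{16}$$

The family $\{T_k\}$ is locally finite. Otherwise, along a subsequence, points of $T_k$ would converge to some $\bar x\in C\setminus\{a\}$. Along that subsequence, $\liminf\langle\nu_k,\bar x-a\rangle\ge0$. This contradicts (16) at the interior point $(a+\bar x)/2$. Passing to a further subsequence, we may thus assume $z_k\notin T_j$ for $j>k$.

Fix $m\in\operatorname{int}C$ and put $e=a-m$. If $z\ne a$, choose $q\in X^*$ with $\langle q,a-z\rangle<0$. If $z=a$, choose $q$ with $\langle q,e\rangle<0$. Define

$$Fx=q+\sum_k\lambda_k\,\ell_k(x)^+f_k\qquad(\lambda_k>0).$$

This operator is monotone and locally Lipschitz, and $Fa=q$. The value $Fz_k$ involves only $\lambda_1,\dots,\lambda_k$. So we can choose the $\lambda_k$ successively, so large that

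$$\Big\|\frac{Fz_k}{\lambda_k\ell_k(z_k)}-\nu_k\Big\|\to0 .$$

Suppose $G$ is a continuous quasimonotone extension, and let $y=a+\tau e$ with $\tau>0$ small. By (15) and (16), $\liminf\langle\nu_k,y-z_k\rangle>0$. For large $k$ we therefore have $\langle Fz_k,y-z_k\rangle>0$, and hence $\langle Gy,y-z_k\rangle\ge0$. In the limit,

$$\langle Gy,\ a-z+\tau e\rangle\ge0 .$$

Let $\tau\to0$, first dividing by $\tau$ if $z=a$. This contradicts the choice of $q$. ∎

**Lemma 3.6.** *If a closed convex set $C$ has empty interior and more than one point, it carries a nonextendable Lipschitz quasimonotone operator.*

*Proof.* Take $a$ and $a+2u$ in $C$, with $u\ne0$. Since $X\setminus C$ is dense, (15) holds on the fixed segment $[a,a+2u]$ with positive $\varepsilon_k\to0$. The functionals $\nu_k/\sqrt{\varepsilon_k}$ are unbounded. By the uniform boundedness principle, after passing to a subsequence, there is $e\in X$ with

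$$\langle\nu_k,e\rangle\ge k\sqrt{\varepsilon_k},\qquad\sqrt{\varepsilon_k}\le2^{-k-3}\qquad(k\ge1).$$

Choose $g\in X^*$ with $\langle g,u\rangle=1$. Put $a_0=a$ and $f_0=g$. For $k\ge1$, put

$$a_k=a+(1+2^{-k})u,\qquad f_k=\nu_k+\sqrt{\varepsilon_k}\,g .$$

Choose $r_k>0$ with $\|g\|r_k\le2^{-k-3}$ for $k\ge0$ and $r_k\le\varepsilon_k$ for $k\ge1$. Let $B_k=C\cap B(a_k,r_k)$.

Let $x\in B_k$ with $k\ge1$, and let $x'\in B_j$ with $j>k$ or $j=0$. Then $\langle g,x'-x\rangle\le-2^{-k-2}$. So the sets $B_k$ are disjoint, and (15) gives

$$\langle f_k,x'-x\rangle\le2\varepsilon_k-2^{-k-2}\sqrt{\varepsilon_k}\le0 .$$

It follows that

$$Fx=\sum_{k\ge0}\big(r_k-\|x-a_k\|\big)^+f_k$$

is quasimonotone on $C$, since it has a constant direction on each $B_k$ and vanishes elsewhere. It is Lipschitz because the $f_k$ are bounded.

Suppose $G$ is a continuous quasimonotone extension, and let $y=a+\tau e$ with $\tau>0$ small. For large $k$,

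$$\langle f_k,y-a_k\rangle\ge\sqrt{\varepsilon_k}\,\big(k\tau-\sqrt{\varepsilon_k}-\|g\|\,\|y-a_k\|\big)>0 .$$

Hence $\langle Gy,y-a_k\rangle\ge0$. Letting $k\to\infty$ and then $\tau\to0$ gives $0\le\langle Fa,-u\rangle=-r_0$, a contradiction. ∎

**Theorem 3.2.** *Let $C$ be a proper closed convex subset, with more than one point, of a real reflexive Banach space $X$. The following are equivalent.*

1. *$C$ is an LUR convex body.*
2. *Every continuous quasimonotone operator on $C$ has a continuous quasimonotone extension to $X$.*
3. *Every Lipschitz quasimonotone operator on $C$ has a continuous quasimonotone extension to some open set containing $C$.*

*If $C$ has nonempty interior, they are also equivalent to each of the following.*

4. *Every continuous pseudomonotone operator on $C$ has a continuous pseudomonotone extension to $X$.*
5. *Every continuous monotone operator on $C$ has a continuous quasimonotone extension to some open set containing $C$.*

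*Proof.* By Theorem 3.1, statement 1 implies statements 2 and 4. These clearly imply statements 3 and 5, respectively. For a convex body, statement 5 implies statement 1 by Lemma 3.5.

Assume statement 3. By Lemma 3.6, $C$ is a convex body. Suppose it is not LUR, and take $F$ from Lemma 3.5. Let $\kappa(x)$ be the largest $r\in(0,1]$ such that $F$ is bounded by $1/r$ and is $1/r$-Lipschitz on $C\cap B(x,r)$. The function $\kappa$ is positive and 1-Lipschitz.

We claim that $\kappa^2F$ is 3-Lipschitz. Let $\kappa(x)\ge\kappa(x')$. If $\|x-x'\|<\kappa(x)$, then

$$\|\kappa(x)^2Fx-\kappa(x')^2Fx'\|\le\kappa(x)\|x-x'\|+2\big(\kappa(x)-\kappa(x')\big)\le3\|x-x'\|.$$

Otherwise, the left side is at most $\kappa(x)+\kappa(x')\le2\|x-x'\|$.

Since $\kappa^2F$ is quasimonotone, statement 3 provides a continuous quasimonotone extension of it. Dividing this extension by $\kappa(Py)^2$ extends $F$, which is a contradiction. ∎

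**Remark 3.2.** The further assumptions that [1] places on the operator over $C$ do not remove the obstruction. Let $C$ be a bounded convex body that is not rotund, such as a box in $\mathbb R^3$, in a Hilbert space of dimension at least three. In Case 1 of Lemma 3.5, take $g=u/\|u\|^2$ and $e=\nu$, and add to $F$ a unit vector orthogonal to $u$ and $\nu$. The resulting operator is monotone, Lipschitz and sequentially weakly continuous on $C$. It has no zeros, and $S_D(C)\ne\emptyset$. The same computation shows that it is nonextendable.

## 4. Conclusions

In a real reflexive Banach space, all continuous quasimonotone operators on a closed convex set extend continuously and quasimonotonically to the whole space exactly when the set is a point, the whole space, or an LUR body. Among convex bodies, the same condition governs pseudomonotone operators. Thus, for merely continuous operators, assuming quasimonotonicity on the whole space loses no generality on a Hilbert ball, but it excludes some problems on every polytope of dimension at least two. We have not determined which individual operators extend from a body that is not LUR.
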